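# Weight Decay and Global Convergence: A Three-Stage Analysis of Deep Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

With three or more layers, weight decay gives a linear network spurious local minima. It has been open whether gradient flow avoids them when the data do not determine the end-to-end matrix. We prove that it does in matrix sensing, at every depth $L\ge3$, starting from large orthogonal hidden layers and a zero output layer. For a $d\times d$ target of rank $r$ and weak weight decay, $O(r^5d\log d)$ Gaussian measurements suffice, whatever the condition number. Training has three stages. The network first fits the data while learning almost nothing about the target. Its singular values then follow those of the target, soft-thresholded at an explicit level that decays exponentially. Finally, the flow converges to a global minimizer of the regularized objective, and this minimizer has rank exactly $r$. This gives a complete proof of grokking for deep matrix factorization, with the time at which each component is learned. We also show that small initialization, or weight decay above a level set by the sampling ratio, sends the same network to zero.

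## 1 Introduction

Weight decay on the factors of $W=W_L\cdots W_1$ penalizes $\sum_i\sigma_i(W)^{2/L}$ (Dai et al., 2021). At depth two this is the nuclear norm, and training can be studied through a convex program. At greater depth the penalty is closer to the rank, but it is nonconvex. The origin becomes a strict local minimum (Ziyin et al., 2022), and an underdetermined problem can have local minima whose rank is too small or too large (Wang and Jacot, 2024). The landscape alone therefore cannot tell us which solution training finds.

The same difficulty appears in the theory of grokking, where generalization comes long after fitting (Power et al., 2022). Lyu et al. (2024) show that homogeneous networks with large initialization and weak weight decay move from a kernel predictor toward stationary points of a minimum-norm problem. Their concrete recovery results concern depth two. In general a stationary point need not be optimal or generalize, a gap emphasized by Xu, Vardi and Safran (2026).

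We close this gap for matrix sensing at every depth. The main obstacle is that the gradient does not commute with the current matrix, so the mirror-flow description of diagonal networks fails. We introduce a spectral change of variables in which the noncommutative terms dissipate the error, up to a measurement noise that we can integrate over the whole transition.

**Main contributions.** For every $L\ge3$, we prove that gradient flow from large initialization converges to a global minimizer of the weight-decayed objective. The number of measurements is nearly linear in $d$ and independent of the condition number. We describe the singular values along the entire trajectory. We also prove that the initialization cannot be too small and that the weight decay must be polynomially small in the sampling ratio. To our knowledge, this is the first global convergence and recovery theorem for underdetermined deep matrix factorization with weight decay.

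## 2 Related Work

**Regularized deep linear networks.** Ziyin et al. (2022) and Chen et al. (2025) characterize minimizers and critical points. Wang and Jacot (2024) show that stochastic gradient descent can jump from higher-rank to lower-rank minima, at which gradient descent may be trapped. These results do not identify the limit of gradient flow from a prescribed initialization. At depth two, sharp landscape guarantees are available (McRae and Zhang, 2026).

**Weight decay after lazy training.** Lewkowycz and Gur-Ari (2020) derive the exponential decay of the tangent kernel. Boursier et al. (2025) describe the slow phase as norm descent among interpolants, and arXiv:2612.44264 studies this phase in deep nonlinear networks. Xu, Vardi and Safran (2026) prove grokking for ridge regression. For two-layer ReLU networks, Xu, Lin, Zhou and Xu (2026) show that the residual tracks a quasi-static equilibrium and that kernel decay amplifies its correlation with the features. Our Lemma 8 adapts their tracking argument to an interval on which the kernel changes shape.

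**Implicit bias and mirror flows.** Without weight decay, small initialization recovers low-rank matrices at depth two (Li et al., 2018; Stöger and Soltanolkotabi, 2021), and depth strengthens the low-rank bias (Arora et al., 2019). Our end-to-end equation is derived as in Arora et al. (2018), for a scaled version of the initialization of Wu et al. (2019). The function $\xi$ below is the analogue of the mirror map of deep diagonal networks (Woodworth et al., 2020), which becomes time dependent under weight decay (Jacobs et al., 2025).

## 3 Preliminaries

### 3.1 Basic notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Constants $c,C>0$ depend only on $L$ and may change between lines. The dilation
$$\widehat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$$
has eigenvalues $\pm\sigma_i(A)$.

Scalar functions act on symmetric matrices through their eigenvalues. The divided difference of $f$ is $f^{[1]}(x,z)=(f(x)-f(z))/(x-z)$, with $f^{[1]}(x,x)=f'(x)$. Given a symmetric matrix $X$ with eigenvalues $x_a$ and a symmetric function $g(x,z)$, we define $g\circ S$ in an eigenbasis of $X$ by
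$$(g\circ S)_{ab}=g(x_a,x_b)S_{ab}.$$
The Daleckii–Krein formula states that $\frac{d}{dt}f(X)=f^{[1]}\circ\dot X$ for $C^1$ functions and paths (Bhatia, 1997).

### 3.2 Network and training objective

The target $M\in\mathbb R^{d\times d}$ has singular values $\mu_1\ge\dots\ge\mu_r>0$, with $\mu_i=0$ for $i>r$. Put $\kappa=\mu_1/\mu_r$. We observe $y=\mathcal AM$ for a linear map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^m$. For $L\ge3$ and $d\times d$ layers $\Theta=(W_1,\dots,W_L)$, the objective is
$$\Phi(\Theta)=\frac12\|y-\mathcal AW\|^2+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2,\qquad W=W_L\cdots W_1 .$$
We study $\dot\Theta=-\nabla\Phi(\Theta)$ from
$$W_l(0)=\alpha O_l\quad(l<L),\qquad W_L(0)=0,$$
where the $O_l$ are arbitrary orthogonal matrices. Write $e=y-\mathcal AW$ for the residual and $G=\mathcal A^*e$.

### 3.3 Measurements

Let $\rho=d^2/m$, let $\Pi$ be the orthogonal projector onto the range of $\mathcal A^*$, and put $\Delta=\rho\Pi-\mathrm{Id}$. Throughout we assume that, for some $\delta\le1/(4r)$,
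$$\tfrac14\rho I\preceq\mathcal A\mathcal A^*\preceq4\rho I,\qquad\|\Delta A\|\le\delta\|A\|_*\quad\text{for all }A.\tag{1}$$
The first condition implies $\rho\ge1$. The second follows from a rank-two restricted isometry property for $\sqrt\rho\,\Pi$. Full observation satisfies (1) with $\rho=1$ and $\delta=0$.

**Proposition 1 (Gaussian measurements).** *Let $\mathcal A$ have independent $N(0,1/m)$ entries, with $Cd\le m\le d^2/16$. With probability at least $1-4\exp(-d)$, both inequalities in (1) hold with $\delta=C\sqrt{d/m}$.*

### 3.4 End-to-end dynamics

Define the layer scale, the threshold scale and the kernel floor by
$$s(t)=\alpha\exp(-\lambda t),\qquad\tau(t)=\rho s(t)^L,\qquad\gamma(t)=\tfrac14\rho s(t)^{2L-2}.$$
From now on, $\circ$ refers to the matrix $X=\widehat W/s^L$.

Let $\varphi(b)=b(1+b)^{L-1}$, and let $B(x)\ge0$ solve $\varphi(B(x))=x^2$. Set
$$k(x,z)=\varphi^{[1]}(B(x),B(z)),\qquad\xi(x)=\int_0^x\frac{dz}{k(z,z)},\qquad\psi(x)=\frac{x+(\rho-1)\xi(x)}{\rho}.$$
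Because $L\ge3$, the function $\xi$ is bounded, with supremum
$$\xi_\infty=\int_0^\infty(1+b^2)^{-(L-1)/2}\,db .$$
This equals $\pi/2$ at depth three and $1$ at depth four.

The flow is analytic in $t$. By Rellich's theorem, the eigenvalues $x_a(t)$ of $X(t)$ and an orthonormal eigenbasis can be chosen analytically (Kato, 1995). We use these branches.

**Proposition 2 (Gradient flow).** *The product obeys $\dot W=\mathcal KG-L\lambda W$, where $\widehat{\mathcal KA}=s^{2L-2}\,k\circ\widehat A$. The kernel $K=\mathcal A\mathcal K\mathcal A^*$ satisfies $K\succeq\gamma I$, and*
$$\dot e=-(K+L\lambda)e+L\lambda y,\qquad\dot X=s^{L-2}\,k\circ\widehat G,\qquad\frac d{dt}\xi(x_a)=s^{L-2}\widehat G_{aa}.\tag{2}$$

Appendix A proves both propositions.

### 3.5 Three-stage overview

1. **Stage I: Fitting.** While $\tau\gg\|M\|_F$, the kernel is large, the residual falls quickly and $X$ stays small.
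2. **Stage II: Thresholding.** As the kernel decays, the residual sustained by weight decay grows. A component of $M$ is learned when its coordinate $\xi(x_a)$ approaches $\xi_\infty$.
3. **Stage III: Convergence.** Once $\tau\ll\mu_r$, the learned components keep the residual of order $\lambda$, and all other singular values decay to zero.

## 4 Main results

There are constants $\eta_0,c_0,C_0>0$, depending only on $L$, such that Theorems 3–5 hold under the following conditions. Fix an accuracy $\eta\in(0,\eta_0]$, put $N=d\kappa/\eta$, and assume
$$\delta\le\frac{c_0\eta^2}{r^{5/2}\sqrt{1+\log\rho}},\qquad\alpha^L\ge N^{C_0}\mu_r,\qquad0<\lambda\le N^{-C_0}\mu_r^{2-2/L}.\tag{3}$$
There is no upper bound on $\alpha$ and no required relation between $\alpha$ and $\lambda$. By Proposition 1, Gaussian measurements satisfy the first condition with high probability when
$$C\eta^{-4}r^5d\log d\le m\le d^2/16 .$$
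The results then hold for all rank-$r$ targets simultaneously.

### 4.1 Stage I: Fitting without learning

**Theorem 3 (Fitting).** *Under (3), $\|e(t)\|\le\eta\mu_r$ for all $t\ge C\log N/(\rho\alpha^{2L-2})$. Moreover,*
$$\|W(t)\|_F\le C\rho^{-1/2}\|M\|_F\qquad\text{whenever }\tau(t)\ge C\|M\|_F .$$

The main estimates are in Appendix B. When $m\ll d^2$, the network fits the data almost immediately. Its relative recovery error nevertheless stays near one for a time that grows like $\lambda^{-1}\log\alpha$.

### 4.2 Stage II: A decaying soft threshold

**Theorem 4 (Threshold path).** *Under (3), for all $t\ge0$ and $i\le d$,*
$$\big|\sigma_i(W(t))-(\mu_i-\xi_\infty\tau(t))_+\big|\le(\eta+C\rho^{-1/4})\tau(t)+\eta\mu_r,$$
$$\|W(t)-M\|\le(\xi_\infty+\eta)\tau(t)+\eta\mu_r .$$

For small $\eta$ and large $\rho$, component $i$ therefore appears at time
$$\frac1{L\lambda}\log\frac{\xi_\infty\rho\alpha^L}{\mu_i}$$
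and is learned over a window of length $O(1/\lambda)$. Soft thresholding is the shrinkage rule of the nuclear norm. The trajectory follows it at every depth, although the penalty being minimized is nonconvex.

The argument, in Appendix C, studies $Z=\psi(X)-\widehat M/\tau$ in the slow time $u=L\lambda t$. It satisfies
$$\frac{dZ}{du}=n+\Gamma\circ(n-Z),\qquad\Gamma\ge0,$$
where $n$ is a small error due to incomplete measurements. The multiplier $\Gamma$ collects all noncommutative effects. It can be polynomially large in $\rho$, but its integral along each learned component is only logarithmic.

### 4.3 Stage III: Convergence to the global minimum

**Theorem 5 (Global convergence).** *Under (3), $\Theta(t)$ converges to a global minimizer of $\Phi$. All global minimizers have the same product $W_\lambda$, and*
$$\operatorname{rank}W_\lambda=r,\qquad\|W_\lambda-M\|\le Cr\lambda\mu_r^{2/L-1}.$$

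Appendix D proves this theorem and completes the proofs of Theorems 3 and 4. The next result shows that conditions on both $\alpha$ and $\lambda$ are needed.

**Proposition 6 (Collapse).** *Assume (1). Then $\Theta(t)\to0$ if either*
$$\alpha^{L-2}\le c\lambda/\|M\|_F\qquad\text{or}\qquad\lambda\ge C\rho^{-(1-2/L)}\|M\|_F^{2-2/L}.$$

The proof is in Appendix B.2. For a unit rank-one target, the origin is not a global minimizer once $\lambda\le c$. In the range $C(m/d^2)^{1-2/L}\le\lambda\le c$, the flow therefore misses the global minimum at every initialization scale. When $m$ is nearly linear in $d$, polynomially small weight decay is necessary.

## 5 Discussion

The initialization is used to express the kernel through $W$ and $s$ alone. Global convergence also holds on an open neighborhood of it. Indeed, the polynomial $\Phi$ has finitely many critical values, and nearby trajectories also fall below all but the smallest. We do not treat independent Gaussian layers or noisy observations.

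We have not optimized the power of $r$ or the exponent $C_0$. In particular, a polynomial gap remains between the weight decay allowed in (3) and the level that forces collapse in Proposition 6.

## 6 Conclusion

In deep matrix sensing, gradient flow from large initialization avoids the spurious minima created by weight decay. The decaying kernel acts as a threshold that admits the components of the target in order of size, while the remaining directions never leave the lazy regime. The flow ends at a global minimizer of the correct rank, at every depth.

## Appendix A. Dynamics and basic estimates

### A.1 Proof of Proposition 1

A standard $m\times d^2$ Gaussian matrix has all singular values within $\sqrt m+v$ of $d$ with probability at least $1-2\exp(-v^2/2)$ (Vershynin, 2018). Taking $v=d/4$ gives the first inequality in (1).

The projector $\Pi$ is uniformly distributed. For fixed $A$ and $0<\varepsilon<1$, the Johnson–Lindenstrauss bound (Vershynin, 2018, Lemma 5.3.2) gives $|\langle A,\Delta A\rangle|\le\varepsilon\|A\|_F^2$ with probability at least $1-2\exp(-c\varepsilon^2m)$. Apply it to $A=v_1v_2^\top\pm v_3v_4^\top$, with each $v_j$ in a $1/8$-net of the unit sphere of size at most $17^d$. With $\varepsilon=C\sqrt{d/m}$, a union bound and polarization give $|\langle v_1v_2^\top,\Delta(v_3v_4^\top)\rangle|\le\varepsilon$ on the net. The supremum of this four-linear form over unit vectors is then at most $2\varepsilon$. Expanding $A$ in its singular vectors proves the second inequality. ∎

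**Consequences of (1).** We have $\frac14\rho\|\Pi A\|_F^2\le\|\mathcal AA\|^2\le4\rho\|\Pi A\|_F^2$ and
$$\big|\rho\|\Pi A\|_F^2-\|A\|_F^2\big|\le\delta\|A\|_*^2.\tag{4}$$
Testing against rank-one matrices gives $\|Q\|\le\sqrt{2/\rho}\,\|Q\|_F$ for $Q$ in the range of $\Pi$. Hence
$$\|G\|\le3\|e\|,\qquad\|\rho\Pi A\|\le3\|\mathcal AA\|,\qquad\tfrac13\|A\|_F\le\|\mathcal AA\|\le3\|A\|_F\ \text{ if }\operatorname{rank}A\le2r.\tag{5}$$
We let $\Pi$ and $\Delta$ act on dilations through their off-diagonal blocks. The bound on $\Delta$ in (1) and inequality (4) remain valid.

### A.2 Proof of Proposition 2

Since $\Phi$ is coercive, the flow is bounded and exists for all time. The layers obey
$$\dot W_l=(W_L\cdots W_{l+1})^\top G\,(W_{l-1}\cdots W_1)^\top-\lambda W_l .$$
For $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$, the terms containing $G$ cancel and $\dot D_l=-2\lambda D_l$. Thus $D_l=0$ for $l\le L-2$, and $D_{L-1}=-s^2I$. In particular, the first $L-1$ layers have the same singular values, all at least $s$.

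Put $H_1=W_LW_L^\top$ and $H_2=W_1^\top W_1-s^2I\succeq0$. Repeated use of the identities for $D_l$ gives
$$(W_L\cdots W_{l+1})(W_L\cdots W_{l+1})^\top=H_1(H_1+s^2)^{L-1-l}\qquad(0\le l<L),$$
$$(W_{l-1}\cdots W_1)^\top(W_{l-1}\cdots W_1)=(H_2+s^2)^{l-1}\qquad(1\le l\le L),$$
and $W^\top W=H_2(H_2+s^2)^{L-1}$. Since $\widehat W^2=\operatorname{diag}(WW^\top,W^\top W)$, it follows that $\operatorname{diag}(H_1,H_2)=s^2B(X)$. As $B(x)\le|x|^{2/L}$,
$$\|W_l\|^2\le s^2+\|W\|^{2/L}.\tag{6}$$

The product rule gives $\dot W=\mathcal KG-L\lambda W$ with
$$\mathcal KA=A(H_2+s^2)^{L-1}+\sum_{l=1}^{L-1}H_1(H_1+s^2)^{L-1-l}A(H_2+s^2)^{l-1}.\tag{7}$$
On eigenvalues $s^2b_1$ of $H_1$ and $s^2b_2$ of $H_2$, this geometric sum is the multiplier $s^{2L-2}\varphi^{[1]}(b_1,b_2)$. It is symmetric in $b_1,b_2$, which gives the formula for the dilation. Since $k\ge1$, (1) gives $K\succeq\gamma I$. The first two equations in (2) follow by substitution. The third follows from $\dot x_a=\dot X_{aa}$ and $\xi'(x)=1/k(x,x)$. ∎

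### A.3 Multiplier estimates

Define
$$h=\frac\rho{k+\rho-1},\qquad\Gamma=hk\psi^{[1]}-1=(1-\rho^{-1})\,h\,(k\xi^{[1]}-1).$$
The multipliers $k$ and $h$ are even in each variable, so they map dilations to dilations.

**Lemma 7.**

(a) *$k(x,z)$ is nondecreasing in $|x|$ and $|z|$, and $k(x,0)\ge\max\{1,|x|^{2-2/L}\}$. Also $|\xi(x)|\le|\psi(x)|\le|x|$.*

(b) *$\Gamma\ge0$ and $\Gamma(x,x)=0$. If $|z|\le|x|$ and $x\neq0$, then $\Gamma(x,z)\le\ell(x):=2\xi(x)/(x\psi'(x))$.*

(c) *There is $x_0\in(0,1]$, depending only on $L$, such that $k\le3/2$ on $[-x_0,x_0]^2$ and the following holds. If $P$ is the spectral projector of $X$ onto $[-x_0,x_0]$, then $h\circ$ and $\Gamma\circ$ increase the operator and nuclear norms of any matrix $PSP$ by a factor of at most $8$.*

(d) *If $|g(x,z)|\le w(x)$ whenever $|z|\le|x|$, then $\|g\circ S\|_*\le2\|S\|\sum_aw(x_a)$.*

*Proof.* (a) The function $\varphi$ is convex on $[0,\infty)$, $k(x,0)=(1+B(x))^{L-1}$, and $x^2\le(1+B(x))^L$. The last claim follows from $0<\xi'\le1$.

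(b) Clearly $k\xi^{[1]}=1$ on the diagonal. Let $0\le z<x$. We have $B'(v)=2v\xi'(v)$, and $\xi'$ is decreasing on $[0,\infty)$. Chebyshev's integral inequality gives
$$B(x)-B(z)\le(x+z)(\xi(x)-\xi(z)).$$
Since $k=(x^2-z^2)/(B(x)-B(z))$, this says $k\xi^{[1]}\ge1$. The function $\xi$ is odd and is concave on $[0,\infty)$, so
$$\xi^{[1]}(x,z)\le\xi(x)/x\le\xi^{[1]}(x,-z)\le2\xi(x)/x .$$
By symmetry and continuity, $\Gamma\ge0$ everywhere. For the upper bound, use $\Gamma\le hk\,\xi^{[1]}$. The product $hk$ is nondecreasing in $k$, so it is at most its value $1/\psi'(x)$ at $(x,x)$.

(c) The functions $k$ and $\xi^{[1]}$ are analytic near $(0,0)$ and equal $1$ there. Give a power series $\sum c_{ij}x^iz^j$ the submultiplicative norm $\sum|c_{ij}|x_0^{i+j}$. Choose $x_0$ so that $k-1$ has norm at most $1/2$ and $\xi^{[1]}$ has norm at most $2$. Then $h=(1+(k-1)/\rho)^{-1}$ has norm at most $2$, and $\Gamma$ has norm at most $8$. Such a series acts on $PSP$ as $\sum c_{ij}X^iPSPX^j$, which proves the claim.

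(d) Order the indices by decreasing $|x_a|$. Split $g\circ S$ into the parts of row $a$ with $b\ge a$ and the parts of column $a$ with $b>a$. Each has rank at most one and norm at most $w(x_a)\|S\|$. ∎

We call an eigenvalue *lazy* if $|x_a|\le x_0$ and *active* otherwise. Lazy eigenvalues satisfy $|x_a|\le\frac32|\xi(x_a)|$. We set $\eta_0=\xi(x_0)/4$.

## Appendix B. Fitting and residual tracking

### B.1 Residual bounds

This subsection uses only (1). By (2), in the sense of upper derivatives,
$$\frac d{dt}\|e\|\le-(\gamma+L\lambda)\|e\|+L\lambda\|y\|.$$
Since $e(0)=y$ and $\gamma$ decreases, we have $\|e\|\le\|y\|$ and
$$\|e(t)\|\le\|y\|\Big[\exp\Big(-\int_0^t\gamma\Big)+\frac{L\lambda}{\gamma(t)}\Big].\tag{8}$$
The same differential inequality gives
$$\frac d{dt}\frac{\|e\|}{s^L}\le-\frac\rho4s^{L-2}\|e\|+\|y\|\frac d{dt}\frac1{s^L},$$
and integration yields
$$\int_0^ts^{L-2}\|e\|\le\frac{4\|y\|}{\tau(t)}.\tag{9}$$
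Combine this with (2), (5) and $\|G\|_F\le2\sqrt\rho\,\|e\|$. We obtain
$$\|\xi(X)\|\le36\|M\|_F/\tau,\qquad\|\xi(X)\|_F\le36\sqrt\rho\,\|M\|_F/\tau.\tag{10}$$

When $\tau\ge C\|M\|_F$, all eigenvalues are therefore lazy, and
$$\|W\|_F\le Cs^L\|\xi(X)\|_F\le C\rho^{-1/2}\|M\|_F.$$
This is the second claim of Theorem 3.

### B.2 Proof of Proposition 6

Let $J=\int_0^\infty s^{L-2}\|e\|\,dt$. The bound $\|e\|\le\|y\|$ gives $J\le\|y\|\alpha^{L-2}/\lambda$.

Alternatively, define $s_*$ by $\rho s_*^{2L-2}=\lambda$. Use (9) while $s\ge s_*$ and $\|e\|\le\|y\|$ afterwards. This gives
$$J\le\frac{4\|y\|}{\rho s_*^L}+\frac{\|y\|s_*^{L-2}}\lambda=5\|y\|\,(\lambda\rho^{1-2/L})^{-L/(2L-2)}.$$
Either hypothesis makes $3J\le\xi(x_0)$. By (2) and (5), every eigenvalue then stays lazy. Hence $W\to0$, and (6) gives $\Theta\to0$. ∎

### B.3 Conventions and tracking

From now on assume (3). Multiplying $M$ by $a$, the layers by $a^{1/L}$ and $\lambda$ by $a^{2-2/L}$ only rescales time, so we take $\mu_r=1$. We also increase $\delta$ to its upper bound in (3). Then $\delta\ge N^{-C}$. Put
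$$M_\tau=\widehat M/\tau,\qquad Y=\psi(X),\qquad Z=Y-M_\tau .$$
Since $\widehat W/\tau=X/\rho=Y-(1-\rho^{-1})\xi(X)$,
$$\|W-M\|\le(\xi_\infty+\|Z\|)\tau.\tag{11}$$

Let $\tau_0=C\|M\|_F/\delta\le N^C$, and let $\tau_1=N^{-C_2}$. Define $t_0<t_1$ by $\tau(t_j)=\tau_j$. The constants are chosen in this order:

1. $C_1$ and then $c_0$, in Appendix C;
2. $C_2$, in Appendix D.1;
3. $C_0$.

Since $C_0$ is chosen last, $\lambda$ is smaller than any power of $1/N$ required below. We may also assume $\alpha^L\ge3\tau_0$, so that $t_0\ge1/(L\lambda)$. By (10),
$$\|Z\|\le\delta,\qquad\|\xi(X)\|_F\le\sqrt\rho\qquad(t\le t_0),\tag{12}$$
and all eigenvalues are lazy up to $t_0$.

**Lemma 8 (Tracking).** *Suppose $\|Z\|\le\eta$ on $[0,t_*]$, where $t_0\le t_*\le t_1$. Then $\|Ke-L\lambda y\|\le N^C\lambda^2$ on $[t_0,t_*]$. The exponent may depend on $C_2$ but not on $C_0$.*

*Proof.* Let $t_-=t_0-1/(2L\lambda)\ge1/(2L\lambda)$, and note that $\gamma\ge\gamma(t_1)\ge N^{-C}$ on $[0,t_1]$. On $[t_-,t_*]$ we have $\tau\le2\tau_0$, so (6) and (11) bound every layer by $N^C$. By (8) and $\exp(-v)\le1/v$, we have $\|e\|\le N^C\lambda$ there. The layer equations then give $\|\dot W_l\|\le N^C\lambda$. Since $K$ is polynomial in the layers, $\|K\|\le N^C$ and $\|\dot K\|\le N^C\lambda$.

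For $z=Ke-L\lambda y$, equation (2) gives
$$\dot z=-Kz+\dot Ke-L\lambda Ke .$$
The forcing has norm at most $N^C\lambda^2$, and $\|z(t_-)\|\le N^C\lambda$. For $t\ge t_0$, the initial value has been damped by $\exp(-\gamma(t_1)/(2L\lambda))\le N^C\lambda$. Variation of constants proves the claim. ∎

## Appendix C. The thresholding stage

Let $u=L\lambda t$, so that $\tau$ is proportional to $\exp(-u)$. Define
$$q=\frac{s^{L-2}\widehat G}{L\lambda},\qquad\beta=\sum_{i\le r}\min\Big\{\frac{\mu_i}\tau,\Big(\frac\tau{\mu_i}\Big)^{1-2/L}\Big\}.$$
Then
$$\frac{dX}{du}=k\circ q,\qquad\beta\le r,\qquad\int_{\mathbb R}\beta\,du\le4r.\tag{13}$$
The last bound uses $L\ge3$ and does not depend on $\kappa$.

**Lemma 9.** *On $[t_0,t_1]$ we have $\|Z\|\le\eta$ and $\|q\|_F\le C\sqrt\rho\,\beta$. Moreover, $\|e(t_1)\|\le Cr\rho\lambda$. These constants do not depend on $C_0$ or $C_2$.*

*Proof.* Work on the maximal interval $[t_0,t_*]\subseteq[t_0,t_1]$ on which
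$$\|Z\|\le\eta,\qquad\|\xi(X)\|_F\le C_1r\sqrt\rho,\tag{14}$$
where $C_1\ge2$ is fixed below. Both inequalities are strict at $t_0$ by (12). We improve both by a factor of two, which forces $t_*=t_1$. In this proof, $C$ does not depend on $C_1$.

By Weyl's inequality, all but at most $2r$ eigenvalues of $Y$ lie in $[-\eta,\eta]$. Since $|\xi|\le|\psi|$, at most $2r$ eigenvalues are active.

**The error equation.** Put $\vartheta=\Pi(k\circ q)-\rho\Pi M_\tau$. This is the dilation of
$$\frac{\rho}{L\lambda\tau}\,\mathcal A^*(\mathcal A\mathcal A^*)^{-1}(Ke-L\lambda y).$$
Lemma 8 bounds $\|\vartheta\|_F$ by $\lambda$ times a power of $N$. On $[t_0,t_1]$ we have $\beta\ge\min\{1/\tau_0,\tau_1\}$. Taking $C_0$ large therefore ensures
$$\|\vartheta\|_F\le\delta\beta .$$

Set $S=M_\tau-\rho^{-1}(k-1)\circ q$ and $n=\Delta S+\vartheta$. Because $\Pi q=q$, we have $q=\rho\Pi S+\vartheta=S+n$. Solving entrywise gives
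$$q=h\circ(M_\tau+n),\qquad S=h\circ M_\tau-(1-h)\circ n.\tag{15}$$
The Daleckii–Krein formula now gives $dY/du=(1+\Gamma)\circ(M_\tau+n)$. Since $dM_\tau/du=M_\tau$,
$$\frac{dZ}{du}=n+\Gamma\circ(M_\tau+n).\tag{16}$$

**The unlearned part of the target.** Let $h_0(x)=h(x,0)\le1$. Let $v$ be a unit eigenvector of $M_\tau$ with eigenvalue $\nu=\pm\mu_i/\tau\ne0$. We claim that
$$|\nu|\,v^\top h_0(X)v\le C\min\{|\nu|,|\nu|^{-(1-2/L)}\}.\tag{17}$$
This is immediate if $|\nu|\le\max\{1,4\xi_\infty\}$.

Otherwise, use $\|(Y-\nu)v\|=\|Zv\|\le\eta$. The squared mass of $v$ on eigenvalues with $|\psi(x)|<|\nu|/2$ is at most $4\eta^2/\nu^2$. The other eigenvalues satisfy $|x|\ge\rho(|\nu|/2-\xi_\infty)\ge\rho|\nu|/4$. For these, Lemma 7(a) gives
$$h_0(x)\le\rho|x|^{-(2-2/L)}\le C|\nu|^{-(2-2/L)}.$$
This proves (17).

Summing (17) over an eigenbasis gives $\|h_0(X)^{1/2}M_\tau h_0(X)^{1/2}\|_*\le C\beta$. We have $h(x,z)\le\sqrt{h_0(x)h_0(z)}$, and $h_0\ge2/3$ on lazy eigenvalues. Therefore
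$$\|h\circ M_\tau\|_F\le C\beta,\qquad\|PM_\tau P\|_*\le C\beta.\tag{18}$$
Removing the lazy diagonal block from $h\circ M_\tau$ leaves a matrix of rank at most $4r$. Lemma 7(c) controls the removed block, so
$$\|h\circ M_\tau\|_*\le C\sqrt r\,\beta .$$

**The measurement error.** We have $0\le1-h\le\min\{1,(k-1)/\rho\}$. If $|z|\le|x|\le x_0$, this is at most $C\xi(x)^2/\rho$. Lemma 7(d) and (14) give
$$\|(1-h)\circ n\|_*\le2\|n\|\big(2r+C\|\xi(X)\|_F^2/\rho\big)\le CC_1^2r^2\|n\|.$$
By (1) and (15),
$$\|n\|\le\delta\|S\|_*+\delta\beta\le C\delta\sqrt r\,\beta+CC_1^2\delta r^2\|n\|.$$
Choose $c_0$ small in terms of $C_1$. Since $\delta r^{5/2}\le c_0$, we obtain
$$\|n\|\le C\delta\sqrt r\,\beta,\qquad\|(1-h)\circ n\|_*\le\beta.\tag{19}$$

Thus $\|S\|_F\le C\beta$ and $\|S\|_*\le C\sqrt r\,\beta$. By (4),
$$\|q\|_F\le\rho\|\Pi S\|_F+\delta\beta\le C\sqrt\rho\,\beta .$$
Since $d\xi(x_a)/du=q_{aa}$, equations (12) and (13) yield $\|\xi(X)\|_F\le Cr\sqrt\rho$. Fix $C_1$ to be at least twice this constant. This improves the second inequality in (14).

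**The cost of an active eigenvalue.** By (19), $\|n\|\le\eta$. Consider an active branch with $x_a>0$; negative branches are symmetric. Since $\psi(x_a)\ge\xi(x_0)\ge4\eta$,
$$\frac d{du}\psi(x_a)=\psi(x_a)+(n-Z)_{aa}\ge\tfrac12\psi(x_a).$$
An active branch therefore stays active, and at most $2r$ branches ever become active. Along such a branch, $du\le2\psi'(x)\,dx/\psi(x)$. Using $\psi(x)\ge\max\{\xi(x),x/\rho\}$, we find
$$\int_{\{x_a\text{ active}\}}\ell(x_a)\,du\le4\int_{x_0}^\infty\frac{\xi(x)}{\psi(x)}\frac{dx}x\le4\int_{x_0}^\infty\min\Big\{1,\frac{\rho\xi_\infty}x\Big\}\frac{dx}x\le C(1+\log\rho).\tag{20}$$

**Dissipation.** Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is the restriction of $\Gamma$ to pairs of lazy eigenvalues. Split $Z=Z_1+Z_2$, where
$$Z_1(t_0)=Z(t_0),\qquad\frac{dZ_1}{du}=n+\Gamma_0\circ n .$$
By (12), (13), (19) and Lemma 7(c), both $\|n\|$ and $\|Z_1\|$ are at most $\zeta:=C\delta r^{3/2}$.

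The matrix $Y$ is diagonal in the eigenbasis of $X$, so $\Gamma_0\circ Y=\Gamma_1\circ Y=0$. Equation (16) becomes
$$\frac{dZ_2}{du}=\Gamma_0\circ M_\tau+\Gamma_1\circ(n-Z_1-Z_2),\qquad Z_2(t_0)=0 .$$
We pair each term with $Z_2$. For the first, substitute $Z_2=Y-M_\tau-Z_1$ and use $\Gamma_0\ge0$, Lemma 7(c) and (18):
$$\langle Z_2,\Gamma_0\circ M_\tau\rangle=-\langle M_\tau,\Gamma_0\circ M_\tau\rangle-\langle Z_1,\Gamma_0\circ M_\tau\rangle\le C\zeta\beta .$$
For the second, put $V=n-Z_1$. Apply $z(v-z)\le v^2/4$ entrywise, followed by Lemma 7(b) and (d):
$$\langle Z_2,\Gamma_1\circ(V-Z_2)\rangle\le\tfrac14\langle V,\Gamma_1\circ V\rangle\le2\zeta^2\sum_{a\text{ active}}\ell(x_a).$$

Integrating and using (13) and (20),
$$\|Z_2\|_F^2\le C\zeta r+C\zeta^2r(1+\log\rho)\le Cc_0\eta^2 .$$
For small $c_0$, we get $\|Z\|\le\zeta+\|Z_2\|_F\le\eta/2$. Hence $t_*=t_1$.

Finally, $\|G\|_F\ge\frac12\sqrt\rho\,\|e\|$ and $\beta\le r\tau^{1-2/L}\le r\rho s^{L-2}$. The bound on $q$ therefore gives $\|e\|\le C\lambda s^{2-L}\beta\le Cr\rho\lambda$. ∎

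## Appendix D. Convergence to the global minimum

### D.1 The residual after the transition

After $t_1$, the kernel floor eventually falls below $\lambda$ and Lemma 8 no longer applies. We instead separate the residual into two components.

For a rank-$r$ matrix $A$ with compact singular value decomposition $U\Sigma V^\top$, define the tangent space $T(A)$ through the projector
$$P_T^\perp Q=(I-UU^\top)Q(I-VV^\top).$$
Its elements have rank at most $2r$. Let $A'$ also have rank $r$. Writing $A'=A'A'^+A'$ gives
$$P_T^\perp A'=(I-UU^\top)(A'-A)A'^+(A'-A)(I-VV^\top),$$
so
$$\|P_T^\perp A'\|_*\le\|A-A'\|_F^2/\sigma_r(A').\tag{21}$$

**Lemma 10.** *There is $R\le N^C$ such that, for all $t\ge t_1$,*
$$\|e\|\le2R\lambda,\qquad\sigma_{r+1}(W)\le s^L,\qquad\|W-M\|\le\eta/2 .$$
*Here $\sigma_{d+1}=0$.*

*Proof.* Let $W_{[r]}$ be the best rank-$r$ approximation of $W$, and put $T=T(W_{[r]})$. Let $E$ be the orthogonal projector onto $\mathcal A(T)$. Set $e_T=Ee$ and $e_\perp=(I-E)e$.

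By Lemma 9, we can fix $2d-2r$ branches with $|\xi(x_a(t_1))|\le\eta$. Consider the maximal interval after $t_1$ on which
$$|\xi(x_a)|\le2\eta\ \text{ on these branches},\qquad\|e_T\|\le R_1\lambda,\qquad\|e_\perp\|\le R\lambda.\tag{22}$$
The numbers $R_1\le R$ will be powers of $N$, chosen before $C_2$. Lemma 9 lets us make (22) strict at $t_1$. Note that $s^L\le\tau_1$ and $\gamma\le\tau_1$, so both become as small as needed when $C_2$ is large.

**Distance to the target.** Under (22), $\sigma_{r+1}(W)\le s^L$. By (1) and (5),
$$\|W_{[r]}-M\|_F\le3\|e\|+6\sqrt{\rho d}\,s^L.\tag{23}$$
For large $C_2$ and $C_0$, this gives $\|W-M\|\le\eta/2$. In particular, $\sigma_r(W)\ge1/2$ and $\sigma_{r+1}(W)\le1/4$. Thus $T$ is well defined and varies smoothly.

**The kernel.** The operator $\mathcal K$ commutes with $P_T$. Split $K=K_T+K_\perp$, where $K_T=\mathcal A\mathcal KP_T\mathcal A^*$. Then $K_T=EK_TE$, and $\|K_\perp\|\le24\gamma$ by Lemma 7(c).

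On $T$, Lemma 7(a) gives $\mathcal K\succeq\sigma_r(W)^{2-2/L}\ge1/4$. If $z=\mathcal AQ\ne0$ with $Q\in T$, then (5) gives
$$\|P_T\mathcal A^*z\|_F\ge\|z\|^2/\|Q\|_F\ge\|z\|/3.$$
Hence $K_T\succeq E/36$.

**Rotation of the tangent space.** The spectral gap of $\widehat W$ and first-order perturbation of its spectral projectors give $\|\dot P_T\|\le C\|P_T\dot W\|_F$. Moreover,
$$P_T\dot W=\mathcal KP_T\mathcal A^*e_T-L\lambda W_{[r]}.$$
The map $F=\mathcal AP_T$ has constant rank, and its nonzero singular values are at least $1/3$. Differentiating $EF=F$ gives $\dot EE=(I-E)\dot FF^+$. Since $\dot E=\dot EE+E\dot E$,
$$\omega:=\|\dot E\|\le12\sqrt\rho\,\|\dot P_T\|\le N^CR_1\lambda .$$
This exponent does not depend on $R$, $C_2$ or $C_0$.

**The two residual components.** By (5), (21) and (23),
$$L\|(I-E)y\|\le L\|\mathcal AP_T^\perp M\|\le C(R^2\lambda^2+ds^2\gamma)\le\lambda+\gamma,$$
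once $C_2$ and $C_0$ are large. The diagonal blocks $E\dot EE$ and $(I-E)\dot E(I-E)$ vanish. Projecting the residual equation therefore gives
$$\frac d{dt}\|e_T\|\le-\tfrac1{36}\|e_T\|+(24\gamma+\omega)\|e_\perp\|+L\lambda\|y\|,$$
$$\frac d{dt}\|e_\perp\|\le-(\gamma+\lambda)\|e_\perp\|+(24\gamma+\omega)\|e_T\|+\lambda(\gamma+\lambda).$$

Take $R_1\ge36(2+L\|y\|)$, and then $R=N^CR_1^2$ with a large enough exponent. The second derivative is negative when $\|e_\perp\|=R\lambda$. Next take $C_2$ and $C_0$ so large that $(24\gamma+\omega)R\le1$. The first derivative is then negative when $\|e_T\|=R_1\lambda$.

Finally, by (2) and (5), each $\xi(x_a)$ changes after $t_1$ by at most
$$6R\lambda\int_{t_1}^\infty s^{L-2}\,dt\le6R\tau_1^{1-2/L}<\eta$$
for large $C_2$. No inequality in (22) can fail, so all of them hold for every $t\ge t_1$. ∎

### D.2 Proofs of Theorems 3 and 4

For $t\le1/(L\lambda)$ we have $\gamma(t)\ge c\rho\alpha^{2L-2}$. The time $C\log N/(\rho\alpha^{2L-2})$ lies in this interval. From then on, the first term in (8) is at most $\eta/2$. The second term is at most $\eta/2$ up to $t_1$. After $t_1$, Lemma 10 gives $\|e\|\le2R\lambda\le\eta$. Together with Appendix B.1, this proves Theorem 3.

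For $t\le t_1$, (12) and Lemma 9 give $\|Z\|\le\eta$. The second inequality of Theorem 4 follows from (11).

For the first, Lemma 7(a) gives $\xi_\infty-\xi(x)\le Cx^{-1/3}$ for $x\ge1$. Considering $x\le\rho^{3/4}$ and $x>\rho^{3/4}$ separately, we obtain, for all $x\ge0$,
$$0\le\frac x\rho-(\psi(x)-\xi_\infty)_+\le\min\Big\{\frac x\rho,\ \xi_\infty-\xi(x)+\frac{\xi_\infty}\rho\Big\}\le C\rho^{-1/4}.$$
Take $x=\sigma_i(W)/s^L$. Weyl's inequality gives $|\psi(x)-\mu_i/\tau|\le\eta$, and multiplication by $\tau$ proves the claim.

For $t\ge t_1$, both inequalities follow from $\|W-M\|\le\eta/2$ and $\xi_\infty\tau_1\le\eta/2$. ∎

### D.3 Proof of Theorem 5

Put $p=2/L$.

**Critical points.** At any critical point of $\Phi$, the identity $\dot D_l=-2\lambda D_l$ forces every $D_l$ to vanish. If the product is $A=U\Sigma V^\top$, the objective therefore equals
$$\tfrac12\|y-\mathcal AA\|^2+\tfrac{L\lambda}2\sum_i\sigma_i(A)^p.\tag{24}$$
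Formula (7) holds with $s=0$, and $\mathcal KG=L\lambda A$. In singular bases, the multiplier of $\mathcal K$ is positive on the tangent space at $A$ and equals $L\sigma_i^{2-p}$ on the diagonal. Hence
$$P_{T(A)}G=\lambda U\Sigma^{p-1}V^\top.\tag{25}$$

**Global minimizers have rank $r$.** A global minimizer exists by coercivity. Let $A$ be its product, $\sigma_i$ its singular values, $e$ its residual and $\varepsilon=\|A-M\|$. Comparing (24) with a balanced factorization of $M$ gives
$$\|e\|^2+L\lambda\sum_{i>r}\sigma_i^p\le L\lambda\sum_{i\le r}(\mu_i^p-\sigma_i^p)\le L\lambda r\min\{\varepsilon^p,\varepsilon\}.\tag{26}$$
The last step uses $|\mu_i-\sigma_i|\le\varepsilon$ and $\mu_i\ge1$.

For $i>r$ we have $\sigma_i\le\varepsilon$, so (26) gives $\sum_{i>r}\sigma_i\le r\varepsilon$. Since $\sigma_{i+r}(A-M)\le\sigma_i$, it follows that $\|A-M\|_*\le3r\varepsilon$. By (1) and (5),
$$\varepsilon\le3\|e\|+3r\delta\varepsilon,$$
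and thus $\varepsilon\le12\|e\|$. Substituting into (26) gives $\|e\|+\varepsilon\le Cr\lambda$.

By (25), every nonzero $\sigma_i$ satisfies $\lambda\sigma_i^{p-1}\le\|G\|\le Cr\lambda$. Hence $\sigma_i\ge(Cr)^{-3}>\varepsilon$. It follows that $A$ has rank exactly $r$, with $\sigma_r\ge1/2$.

**Uniqueness.** Let $A_1,A_2$ be products of critical points. Suppose both have rank $r$, smallest nonzero singular value at least $1/2$, and residual norm at most $N^C\lambda$. Write $G_j=\mathcal A^*(y-\mathcal AA_j)$, $T_j=T(A_j)$ and $D=A_1-A_2$. Then
$$\tfrac19\|D\|_F^2\le\|\mathcal AD\|^2=\langle G_2-G_1,D\rangle .$$

The function $\sigma^{p-1}$ on $[1/2,\infty)$ has an odd Lipschitz extension to $\mathbb R$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Applying this to the dilations, (25) gives
$$\|P_{T_1}G_1-P_{T_2}G_2\|_F\le C\lambda\|D\|_F .$$
By (5) and (21), each normal component contributes at most
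$$|\langle G_j,P_{T_j}^\perp D\rangle|\le2\|G_j\|\,\|D\|_F^2\le N^C\lambda\|D\|_F^2 .$$
Thus $\|D\|_F^2\le N^C\lambda\|D\|_F^2$, which forces $D=0$. In particular, all global minimizers have the same product $W_\lambda$.

**The limit of the flow.** A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984). By Lemma 10, the limit of $W(t)$ has rank $r$, smallest nonzero singular value at least $1/2$, and residual norm at most $2R\lambda$. By uniqueness it equals $W_\lambda$. By (24), the limit of $\Theta(t)$ is a global minimizer. Undoing the normalization $\mu_r=1$ gives the stated error bound. ∎
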